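# Pointwise confidence bounds with normal critical values in non-linear ℓ²-regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the prediction of a non-linear, ℓ²-regularized least-squares fit at a fixed test input can be from its mean or its median. Kuzborskij and Abbasi Yadkori (2025) proposed a bound in terms of the expectation of an inverse-Hessian weighted norm, assuming Gaussian noise and sub-gamma tails for that norm. We prove a bound in terms of the *observed* weighted norm, in which a local regularity condition on the observed fit replaces the tail assumption. For the median the leading constant is the normal quantile, which is optimal. For the mean it is $1.969$ at the 95% level, against $4.267$ before and a lower bound of $1.960$. The remainder is of order $1/n$ and has no explicit dependence on the number of parameters. The bound also holds for arbitrary independent bounded responses, including Bernoulli responses with unknown and unequal variances. The main tool is an isoperimetric inequality for general product measures, with the exact Gaussian constant and an error that is linear in the influence of a single observation.

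## 1 Introduction

Suppose that a predictor $f(\cdot\,;\hat\theta)$ is fitted to noisy responses $Y_1,\dots,Y_n$ at fixed inputs. How much of its prediction $F=f(x;\hat\theta)$ at a test input $x$ is due to the noise? For ridge regression with standard Gaussian noise the answer is exact. With probability $1-\delta$ we have $|F-\mathbb EF|\le zW/\sqrt n$, where $z$ is the $(1-\delta/2)$-quantile of the normal law and $W$ is a weighted norm of $x$ determined by the training inputs.

Kuzborskij and Abbasi Yadkori (2025) asked for a counterpart at local minimizers of non-linear problems. There the weighted norm $W=\|\nabla_\theta f(x;\hat\theta)\|_M$ involves the inverse Hessian of the objective and is random. Their Theorem 1 states that, for standard Gaussian noise and $W^2$ sub-gamma with parameters $(v^2,c)$, with probability at least $1-\delta$,
$$
|F-\mathbb EF|\le\sqrt{\frac{\pi^2\ln(2/\delta)}{2n}\,\mathbb EW^2}+\frac{\sqrt{2\ln(2/\delta)}\,v+\frac23\ln(2/\delta)\,c}{n}.\tag{1}
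$$
They point out three differences from the linear theory: the bound contains an expectation, it needs a tail assumption, and it excludes Bernoulli noise. The leading constant is also more than twice $z$ at the usual levels. Moreover, the last term of (1) needs a correction (Appendix B.1).

The closest empirical bound we know for non-linear statistics of non-Gaussian data is due to Maurer and Pontil (2018). Its two-sided leading constant is $\sqrt{2\ln(4/\delta)}$. It requires identically distributed data, $(n+1)^2$ refits, and bounds on first and second differences at *every* possible sample. Such global bounds can fail for non-convex objectives.

**Our contributions.** Theorem 1 shows that, with probability at least $1-\delta$, a regular fit satisfies
$$
|F-\mathbb EF|\le\bar z\,\frac W{\sqrt n}+\mathcal O\Big(\frac1n\Big),\qquad z<\bar z\le z+\frac\delta{2z}.
$$
For the median, $z$ replaces $\bar z$. Here $W$ is the observed weighted norm, and regularity concerns only a neighbourhood of the observed sample. The responses may be Gaussian or bounded. In the bounded case nothing about their laws needs to be known.

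We deduce this from a finite-sample bound for general Studentized statistics (Theorem 2). That bound rests on an isoperimetric inequality for product measures (Theorem 3), which is our main technical contribution. We also give a corrected form of (1), with constant $\bar z$, under the sub-gamma assumption (Proposition 1).

Like (1), our results do not control the bias of the algorithm. The constant in the remainder is explicit for the median under Gaussian noise. In the other cases it is absolute, but we have not computed it.

## 2 Preliminaries

**Definitions.** We write $\|\cdot\|$ for a Euclidean or Hilbert norm, and $\|u\|_A^2=u^\top Au$. The letter $C$ denotes absolute constants, which may change from line to line. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We write $\operatorname{med}F$ for any fixed median of $F$. For $\delta\in(0,1)$, let
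$$
z=\Phi^{-1}(1-\delta/2),\qquad \bar z=\mathbb E(z-Z)_+=z\Phi(z)+\varphi(z).
$$

A *line* in direction $i$ is a set of samples obtained by varying $y_i$ with the other coordinates fixed. We write $\mathbb E_i$, $\operatorname{Var}_i$ and $\operatorname{osc}_i$ for the mean, the variance and the oscillation (supremum minus infimum) along such a line.

For Gaussian samples with identity covariance, let $\operatorname{dist}(y,y')=\|y-y'\|$. For general independent samples, let $\operatorname{dist}(y,y')=n^{-1/2}\#\{i:y_i\ne y_i'\}$. In both cases every 1-Lipschitz function $X$ satisfies
$$
\mathbb P\{|X-\operatorname{med}X|\ge t\}\le4e^{-t^2/2}\tag{2}
$$
(McDiarmid, 1998; Boucheron et al., 2013). In the Gaussian case we also have the isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1974): for $t>0$,
$$
\mathbb P\{Y\in A\}\ge\Phi(u)\quad\Longrightarrow\quad\mathbb P\{\operatorname{dist}(Y,A)<t\}\ge\Phi(u+t).\tag{3}
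$$

### 2.1 Setting

The inputs $x,x_1,\dots,x_n$ are fixed, and $f$ is three times continuously differentiable in $\theta\in\mathbb R^p$. Put $\mathbf f(\theta)=(f(x_i;\theta))_{i\le n}$ and
$$
L_\lambda(\theta;y)=\frac1{2n}\sum_{i=1}^n(f(x_i;\theta)-y_i)^2+\frac\lambda2\|\theta\|^2 .
$$
The responses are independent and follow one of two models. Neither requires $f$ to be well specified.

- **(G)** $Y_i$ is Gaussian with any mean and variance $1$, and the sample space is $\mathcal Y=\mathbb R^n$. A known variance $\sigma^2$ reduces to this case on dividing $Y$ and $f$ by $\sigma$, and $\lambda$ by $\sigma^2$.
- **(B)** $Y_i$ has any law on $[0,1]$, and $\mathcal Y=[0,1]^n$.

An algorithm is a Borel map $\hat\theta:\mathcal Y\to\mathbb R^p$. Let $F(y)=f(x;\hat\theta(y))$ and $H=\nabla^2_\theta L_\lambda(\hat\theta(y);y)$. The *weighted norm* is
$$
W=\|\nabla_\theta f(x;\hat\theta)\|_M,\qquad M=H^{-1}\Big(\frac1n\sum_{i=1}^n\omega_i^2\,\nabla_\theta f(x_i;\hat\theta)\nabla_\theta f(x_i;\hat\theta)^\top\Big)H^{-1}.
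$$
In (G) we take $\omega_i=1$, which gives the norm in (1). In (B) we allow two choices. The first is $\omega_i=\sigma$, where $\sigma\le1$ is a known bound on the standard deviations. The second is the residual $\omega_i=y_i-f(x_i;\hat\theta(y))$, as in the sandwich estimator (White, 1980).

On response vectors we use the pairing $\langle v,w\rangle=\frac1n\sum_iv_iw_i$ and two dual norms. In (G), $\|v\|_n=\|v\|_*=\langle v,v\rangle^{1/2}$. In (B), $\|v\|_n=\frac1n\sum_i|v_i|$ and $\|v\|_*=\max_i|v_i|$.

## 3 Main results

The remainder in our bound depends on a local condition number of the observed fit.

**Definition 1.** Let $\kappa\ge1$ and $\hat\theta=\hat\theta(Y)$. The fit at $Y$ is *$\kappa$-regular* if $H\succ0$, $W>0$, and the following hold for the ellipsoid $\mathcal E=\{\theta:\|\theta-\hat\theta\|_H\le1/(4\kappa)\}$.

(i) For $\theta\in\mathcal E$, with the derivatives in $\theta$ applied to arbitrary vectors of $H$-norm at most one,
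$$
\|D^j\mathbf f(\theta)\|_*\le\kappa\ \ (j=1,2,3),\qquad|D^3L_\lambda(\theta;Y)|\le\kappa,\qquad|D^jf(x;\theta)|\le\kappa W\ \ (j=1,2).
$$
Also $\max_i|\omega_i|\le\kappa$.

(ii) For every $y\in\mathcal Y$ with $\|y-Y\|_n<1/(8\kappa^2)$, the output $\hat\theta(y)$ lies in $\mathcal E$ and is a stationary point of $L_\lambda(\cdot\,;y)$.

Neither condition involves the law of the responses. Condition (ii) follows from (i) when the algorithm returns stationary points and is continuous in $y$ (Section 3.1), as the proof of (1) requires.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider either model, any algorithm, any test input and any $\delta\in(0,1)$. Each of (a) and (b) holds with probability at least $1-\delta$, simultaneously for all $\kappa$ such that the fit at $Y$ is $\kappa$-regular and $\sqrt n\ge C(1+z)\kappa^8$.*

*(a) If $\operatorname{Var}F<\infty$, then*
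$$
|F-\mathbb EF|\le\bar z\,\frac W{\sqrt n}+C(1+z)^2\kappa^8\,\frac Wn+\sqrt{\operatorname{Var}F}\;e^{-n/(C\kappa^{16})}.
$$

*(b) With no moment assumption,*
$$
|F-\operatorname{med}F|\le z\,\frac W{\sqrt n}+C(1+z)^2\kappa^8\,\frac Wn .
$$

*(c) In model (G), statement (b) holds with remainder $11z^2\kappa^4W/n$ and sample size condition $\sqrt n\ge8z\kappa^2$.*

The proof, in Section 4, gives each one-sided bound with failure probability $\delta/2$. The only unobserved quantity in these bounds is $\operatorname{Var}F$ in (a). Its coefficient is exponentially small, so a crude bound, such as one from the range of the predictor, is enough. The weighted norm needs one linear solve with $H$ and no refitting.

**Sanity check and sharpness.** For ridge regression in model (G), $\sqrt n(F-\mathbb EF)/W$ is exactly standard normal. No leading constant below $z$ is therefore possible. The constant in (b) is optimal, and the one in (a) is within $\delta/(2z)$ of optimal.

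The order of the remainder is also optimal for the one-sided bounds in (c). Take $p=1$, $f(x_i;\theta)=\theta$, $f(x;\theta)=e^\theta$ and $\lambda\le1$. Every least-squares fit is $2$-regular. With $b=1/((1+\lambda)\sqrt n)$, the ratio $\sqrt n(\operatorname{med}F-F)/W$ has the law of $(e^{bZ}-1)/b$. Its $\Phi(z)$-quantile is at least $z+bz^2/2$, so a term of order $z^2W/n$ is needed.

**Dependence on the dimension.** Suppose that the first three derivatives of $f$ have bounded operator norms in a fixed ball around $\hat\theta$, at all the inputs. Suppose also that $\|H^{-1}\|_{\rm op}$, $1/W$ and the residuals are bounded. Then (i) holds with $\kappa$ independent of $n$ and $p$, so $p$ may be much larger than $n$.

**A bound under the sub-gamma assumption.** The constant $\bar z$ is also available in the setting of (1), with no bounds on third derivatives.

**Proposition 1.** *In model (G), let $\hat\theta(y)$ be a stationary point that is continuous in $y$ and has an invertible Hessian. Suppose that $\mathbb EW^2<\infty$ and*
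$$
\ln\mathbb Ee^{\gamma(W^2-\mathbb EW^2)}\le\frac{\gamma^2v^2}{2(1-c\gamma)}\qquad(0<\gamma<1/c).
$$
*Then, with $t=\ln(\pi/\delta)$ and with probability at least $1-\delta$,*
$$
|F-\mathbb EF|\le\bar z\sqrt{\frac{\mathbb EW^2+v\sqrt{2t}+ct}{n}}.
$$

The proof is in Appendix B.2.

### 3.1 Checking condition (ii)

Suppose that $H\succ0$, $W>0$ and (i) holds. Appendix B.3 shows that (ii) then holds in each of the following cases.

1. The map $\hat\theta$ is continuous and always returns a stationary point.
2. The map $\hat\theta$ always returns a global minimizer, and the observed objective satisfies
$$
L_\lambda(\theta;Y)-L_\lambda(\hat\theta;Y)>\frac{\|\mathbf f(\theta)-\mathbf f(\hat\theta)\|_*}{8\kappa^2}\qquad\text{for all }\theta\notin\mathcal E .
$$

In the second case the algorithm may jump at samples far from $Y$.

Some condition of this kind is necessary. In model (G), take $f(x_i;\theta)=\theta^2$, $f(x;\theta)=\theta$, $\mathbb EY_i=1$ and $\lambda=1$. The global minimizers are $\pm(\bar Y-1/2)_+^{1/2}$, where $\bar Y$ is the average response. Choose the one with the sign of $Y_1-Y_2$. With probability tending to one, (i) holds with bounded $\kappa$ and $W$, and yet $|F-\mathbb EF|\ge1/2$.

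## 4 Proof of Theorem 1

We first state a result for an arbitrary Borel statistic $F$ and an arbitrary Borel *standard error* $s>0$. It covers model (G) and the following extension of (B).

**(P)** The $Y_i$ are independent with values in Polish spaces. We are given Borel functions $w_i\ge0$ such that $\operatorname{Var}_iF\le\mathbb E_iw_i$ on every line in direction $i$ on which $F$ is bounded.

One may take $w_i=\operatorname{Var}_iF$. One may also take the jackknife terms $w_i=(F-F_i)^2$, where $F_i$ is any statistic that does not depend on $y_i$.

The *stability radius* $R(y)$ is the supremum of those $r\in(0,\sqrt n]$ for which the following holds at all points at distance less than $r$ from $y$. It is zero if there is no such $r$.

- In (G): $F$ and $s$ are continuously differentiable, $\|\nabla F\|\le s$, and $\|\nabla\ln s\|\le1/r$.
- In (P): for every $i$,
$$
\Big(\sum_jw_j\Big)^{1/2}\le\Big(1+\frac1r\Big)s,\qquad\operatorname{osc}_iF\le\frac sr,\qquad\operatorname{osc}_i\ln s\le\frac1{r\sqrt n}.\tag{4}
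$$

These conditions weaken as $r$ decreases, so $R$ is 1-Lipschitz. In (P) the sets $\{R<r\}$ are analytic, and we work with completed measures.

**Theorem 2.** *There is an absolute constant $C$ such that each of the events*
$$
\Big\{R\ge C(1+z),\ \ F-\operatorname{med}F>\Big(z+\frac{C(1+z)^2}R\Big)s\Big\},
$$
$$
\Big\{R\ge C(1+z),\ \ F-\mathbb EF>\Big(\bar z+\frac{C(1+z)^2}R\Big)s+\sqrt{\operatorname{Var}F}\,e^{-R^2/C}\Big\}
$$
*has probability at most $1-\Phi(z)$. For the second event we assume $\operatorname{Var}F<\infty$.*

The statistic need not be approximately normal. For example, the absolute value of an average of $n$ random signs has $R\ge\sqrt n/2$ with $s=n^{-1/2}$ and $w_i=1/n$.

### 4.1 Sensitivity of the prediction and of the weighted norm

For least squares, put
$$
g_i=\nabla_\theta f(x;\hat\theta)^\top H^{-1}\nabla_\theta f(x_i;\hat\theta),
$$
with $g_i=0$ if $H$ is singular. Then $W^2=\frac1n\sum_i\omega_i^2g_i^2$. Let $s=W/\sqrt n$ where this is positive, and $s=1$ elsewhere.

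In (B) with $\omega_i=\sigma$, take $w_i=\operatorname{Var}_iF$. With residual weights, take $w_i=(F-F_i)^2$, where $F_i$ is the value of $F-\omega_ig_i/n$ at the sample with $y_i$ replaced by $0$.

**Lemma 1.** *If the fit at $Y$ is $\kappa$-regular and $r=\sqrt n/(4000\kappa^8)\ge1$, then $R(Y)\ge r$.*

*Proof.* Write $W_0=W(Y)$ and $\mathcal U=\{y\in\mathbb R^n:\|y-Y\|_n<1/(8\kappa^2)\}$. Change parameters linearly so that the Hessian at the observed fit is the identity. Up to a term that does not depend on $\theta$,
$$
L_\lambda(\theta;y)=L_\lambda(\theta;Y)-\langle y-Y,\mathbf f(\theta)\rangle.\tag{5}
$$

*The branch of minimizers.* For $y\in\mathcal U$ and $\theta\in\mathcal E$, the Hessian of (5) is within $1/4+1/8$ of the identity. Hence (5) is $\frac12$-strongly convex on $\mathcal E$. Its gradient at $\hat\theta(Y)$ has norm at most $\kappa\|y-Y\|_n$. Its minimizer $\theta(y)$ over $\mathcal E$ therefore satisfies
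$$
\|\theta(y)-\hat\theta(Y)\|\le2\kappa\|y-Y\|_n<1/(4\kappa).
$$
So $\theta(y)$ is interior to $\mathcal E$ and is the only stationary point there. It is twice continuously differentiable by the implicit function theorem. By (ii), it equals $\hat\theta(y)$ on $\mathcal U\cap\mathcal Y$.

*Derivatives.* Let $A$ be the Hessian at $(\theta(y),y)$. Differentiating the stationarity equation in directions $v,w$ with $\|v\|_n,\|w\|_n\le1$ gives
$$
A\theta_v=\langle v,D\mathbf f\rangle,\qquad A\theta_{vw}=\langle v,D^2\mathbf f[\theta_w,\cdot]\rangle+\langle w,D^2\mathbf f[\theta_v,\cdot]\rangle-D^3L_\lambda[\theta_v,\theta_w,\cdot].
$$
The first identity is the one behind Lemma 1 of Kuzborskij and Abbasi Yadkori (2025). By (5), $D^3L_\lambda(\cdot\,;y)$ has norm at most $9\kappa/8$. Thus $\|\theta_v\|\le2\kappa$ and $\|\theta_{vw}\|\le17\kappa^3$. The chain rule yields
$$
\nabla F=\frac gn,\qquad\|g\|_*\le2\kappa^2W_0,\qquad\|\partial_vg\|_*\le21\kappa^4W_0,\qquad\|\partial_v\mathbf f(\theta(y))\|_*\le2\kappa^2.\tag{6}
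$$

*Model (G).* Here $W=\|g\|_*$ and $\|\nabla F\|=W/\sqrt n$. By (6), $W$ is $(21\kappa^4W_0/\sqrt n)$-Lipschitz on $\mathcal U$. Within distance $\sqrt n/(42\kappa^4)$ of $Y$ we therefore have $W\ge W_0/2$ and $\|\nabla\ln s\|\le42\kappa^4/\sqrt n$. This proves the claim.

*Model (B).* On $\mathcal U\cap\mathcal Y$, (6) gives $|\omega_j|\le3\kappa$ and $|\omega_jg_j|\le6\kappa^3W_0$. For $j\ne i$ it also gives
$$
|\partial_i(\omega_jg_j)|\le(63\kappa^5+4\kappa^4)W_0/n\le67\kappa^5W_0/n .
$$
Changing one coordinate within this set thus changes $W^2$ by at most $(36+804)\kappa^8W_0^2/n$.

Every line through a point at distance less than $r$ from $Y$ consists of samples that differ from $Y$ in at most $2r\sqrt n=n/(2000\kappa^8)$ coordinates. These samples lie in $\mathcal U$ and satisfy $W^2\ge W_0^2/2$. On such a line,
$$
\operatorname{osc}_i\ln s\le840\kappa^8/n,\qquad\operatorname{osc}_iF\le2\kappa^2W_0/n\le3\kappa^2s/\sqrt n .
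$$
This proves the last two conditions in (4). For the first, we claim that
$$
\sqrt{w_i}\le|\omega_ig_i|/n+67\kappa^5W_0/n^2.\tag{7}
$$
If $\omega_i=\sigma$, this follows from (6) and $\sqrt{\operatorname{Var}_iF}\le\sigma\sup|g_i|/n$, where the supremum is over the line. For residual weights it follows from
$$
|\partial_i(F-\omega_ig_i/n)|=\frac1n\big|g_i\,\partial_if(x_i;\theta(y))-\omega_i\,\partial_ig_i\big|\le67\kappa^5W_0/n^2 .
$$
By (7) and the triangle inequality, $(\sum_iw_i)^{1/2}\le(1+95\kappa^5/n)s\le(1+1/r)s$. ∎

*Proof of Theorem 1, given Theorem 2.* For (a) and (b), apply Theorem 2 to $F$ and to $-F$, and use Lemma 1.

For (c), apply (3) to the sets $\{F\le\operatorname{med}F\}$ and $\{F\ge\operatorname{med}F\}$. With probability at least $1-\delta$, both meet the open Euclidean ball of radius $z$ around $Y$. If $\sqrt n\ge8z\kappa^2$, this ball lies in $\mathcal U$. The derivation of (6) did not use $r\ge1$. Taylor's formula therefore gives, on the ball,
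$$
|F(y)-F(Y)|\le zW_0/\sqrt n+\tfrac{21}2\kappa^4z^2W_0/n.\qquad∎
$$

### 4.2 An isoperimetric inequality for product measures

The next result replaces (3) in model (P).

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $X$ be a bounded measurable function of independent variables with values in Polish spaces. Suppose that, for some $\varepsilon>0$ and measurable $w_i\ge0$,*
$$
\operatorname{osc}_iX\le\varepsilon,\qquad\operatorname{Var}_iX\le\mathbb E_iw_i,\qquad\sum_iw_i\le1\tag{8}
$$
*everywhere. If $1\le k\le1/(C\varepsilon)$ and $-k\le u\le u'\le k$, then for every $a\in\mathbb R$,*
$$
\mathbb P\{X\le a\}\ge\Phi(u)\quad\Longrightarrow\quad\mathbb P\{X\le a+u'-u+C\varepsilon k^2\}\ge\Phi(u').
$$

Let $J=\varphi\circ\Phi^{-1}$, with $J(0)=J(1)=0$. This function is concave and symmetric about $1/2$, and $J(q)\le C\min(q,1-q)^{2/3}$. The two-point inequality of Bobkov (1997) states that, for $q,q'\in[0,1]$ and $d=(q-q')/2$,
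$$
J\Big(\frac{q+q'}2\Big)\le\frac12\sqrt{J(q)^2+d^2}+\frac12\sqrt{J(q')^2+d^2}.\tag{9}
$$

Represent each $Y_i$ as a measurable function of its own infinite sequence of independent fair signs. Fix all variables but $Y_i$ and reveal the signs of $Y_i$ one at a time. Let $S_iX\in\ell^2$ be the resulting sequence of martingale differences of $X$, and let $SX=(S_1X,\dots,S_nX)$. The operator $S_i$ is linear and commutes with $\mathbb E_j$ for $j\ne i$. It satisfies $\mathbb E_i\|S_iX\|^2=\operatorname{Var}_iX$.

The following martingale form of (9) is in the spirit of Barthe and Maurey (2000).

**Lemma 2.** *If $0\le X\le1$, then $J(\mathbb EX)\le\mathbb E\sqrt{J(X)^2+\|SX\|^2}$.*

*Proof.* For $n=1$, let $X_l$ be the martingale and $d_l$ its differences. By (9) and convexity of the Euclidean norm, $(J(X_l)^2+\sum_{j\le l}d_j^2)^{1/2}$ is a submartingale. Let $l\to\infty$ and use dominated convergence.

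For general $n$, apply the case $n-1$ to $\mathbb E_nX$, and bound $J(\mathbb E_nX)$ by the case $n=1$. Then use $S_i\mathbb E_n=\mathbb E_nS_i$ for $i<n$, and move $\mathbb E_n$ outside the norm by Jensen's inequality. ∎

The operator $S$ has no exact chain rule. We therefore apply Lemma 2 to a family of smooth steps whose chain-rule errors cancel to first order.

**Lemma 3.** *Assume (8) with $\varepsilon\le1$, and let $b-a\ge2\varepsilon$. Put*
$$
h(t)=\min\{\sqrt\varepsilon,\ \varepsilon+|t-a|,\ \varepsilon+|t-b|\},\qquad\eta=\varepsilon/h,\qquad\Psi(t)=\mathbb P\{X\le t\}.
$$
*Then, with $\mathcal W=\{a-\varepsilon\le X\le b+\varepsilon\}$,*
$$
\int_a^bJ(\Psi(t))\,dt\le\mathbb E\big[(1+C\eta(X)^2)\mathbf 1_{\mathcal W}\big].
$$

*Proof.* **Step 1: a partition of unity.** Since $\int_a^b1/h\ge1$, there are an integer $N$ and an increasing bijection $\xi:[a,b]\to[0,N]$ with $1/h\le\xi'\le2/h$. For $j=0,\dots,N$ and $t\in[a,b]$, define
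$$
\psi_j(t)=\cos\Big(\frac\pi2\min\{|\xi(t)-j|,1\}\Big),\qquad G_j(t)=\int_a^t\psi_j^2,\qquad m_j=G_j(b).
$$
Then $\sum_j\psi_j^2=1$ and $\sum_jG_j(t)=t-a$.

As $h$ is 1-Lipschitz, $|d\ln h/d\xi|\le1$. On the support of $\psi_j$, the function $h$ therefore varies by a bounded factor and is comparable to $m_j$. In particular $m_j\le C\sqrt\varepsilon$. Writing $e=(1-|\xi(t)-j|)_+$, we have $\psi_j(t)\ge e$ and $\min\{G_j(t),m_j-G_j(t)\}\le Cm_je^3$. Hence
$$
m_jJ(G_j(t)/m_j)\le C\sqrt\varepsilon\,\psi_j(t)^2.\tag{10}
$$

Let $\tilde X$ be $X$ clipped to $[a,b]$. Put $v_j=S(G_j(\tilde X))$ and $v=\sum_jv_j=S\tilde X$. We have $\mathbb EG_j(\tilde X)=\int_a^b\psi_j^2(1-\Psi)$. Concavity and symmetry of $J$, followed by Lemma 2, give
$$
\int_a^bJ(\Psi)\le\sum_jm_jJ\Big(\frac{\mathbb EG_j(\tilde X)}{m_j}\Big)\le\mathbb E\Sigma,\qquad\Sigma=\sum_j\sqrt{m_j^2J(G_j(\tilde X)/m_j)^2+\|v_j\|^2}.
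$$

**Step 2: a pointwise bound.** Outside $\mathcal W$, the variable $\tilde X$ equals $a$ or $b$ and is constant on every line through the current sample. So $\Sigma=0$ there.

Call $j$ *active* if $\psi_j$ is nonzero at some point of $[a,b]$ within $\varepsilon$ of $\tilde X$. Inactive indices contribute nothing to $\Sigma$ or to $v$. At most $C$ indices are active, because $\xi'\le2/\varepsilon$.

Put $\rho_j(t)=\psi_j(t)^2+\eta(t)^2$. In what follows, sums are over active indices, and functions without an argument are evaluated at $\tilde X$. We have $1\le\sum_j\rho_j\le1+C\eta^2$ and
$$
\sum_j\frac{\|v_j\|^2}{\rho_j}=\Big(2-\sum_j\rho_j\Big)\|v\|^2+\sum_j\frac{\|v_j-\rho_jv\|^2}{\rho_j}.
$$
Apply $2\sqrt q\le\rho_j+q/\rho_j$ to each term of $\Sigma$. Using (10) and $\varepsilon\le\eta^2$, we get
$$
2\Sigma\le(1+C\eta^2)\mathbf 1_{\mathcal W}+\sum_{i=1}^n\Gamma_i,\qquad\Gamma_i=\|S_i\tilde X\|^2+\sum_j\frac{\|S_i(G_j(\tilde X))-\rho_jS_i\tilde X\|^2}{\rho_j}.\tag{11}
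$$

**Step 3: averaging along a line.** Fix a line in direction $i$. On it, $\tilde X$ takes values in an interval $\Lambda\subset[a,b]$ of length at most $\varepsilon$, and at most $C$ indices are ever active. Fix $t_0\in\Lambda$.

For $t\in\Lambda$ we have $1/2\le h(t)/h(t_0)\le2$ and $|\psi_j(t)-\psi_j(t_0)|\le2\pi\eta(t_0)$. It follows that $\rho_j(t)$ and $\rho_j(t_0)$ agree up to a bounded factor, and that
$$
|\psi_j(t)^2-\rho_j(t_0)|+|\rho_j(t)-\rho_j(t_0)|\le C\eta(t_0)\sqrt{\rho_j(t_0)}.\tag{12}
$$
By linearity,
$$
S_i(G_j(\tilde X))-\rho_jS_i\tilde X=S_i\big(G_j(\tilde X)-\rho_j(t_0)\tilde X\big)+(\rho_j(t_0)-\rho_j)S_i\tilde X .
$$
The right side of (12) bounds the Lipschitz constant of $t\mapsto G_j(t)-\rho_j(t_0)t$ on $\Lambda$. Each of the two terms above thus has mean squared norm at most $C\eta(t_0)^2\rho_j(t_0)\operatorname{Var}_i\tilde X$. Consequently
$$
\mathbb E_i\Gamma_i\le(1+C\eta(t_0)^2)\operatorname{Var}_i\tilde X .
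$$
The variance on the right vanishes unless the whole line lies in $\mathcal W$. In that case it is at most $\operatorname{Var}_iX\le\mathbb E_iw_i$. Hence
$$
\mathbb E_i\Gamma_i\le\mathbb E_i\big[(1+C\eta^2)\mathbf 1_{\mathcal W}\,w_i\big].
$$
Take expectations in (11) and use $\sum_iw_i\le1$. To finish, note that $\eta(\tilde X)\le2\eta(X)$ on $\mathcal W$. ∎

*Proof of Theorem 3.* Translate $X$ so that the hypothesis reads $\Psi(0)\ge\Phi(u)$. Let $\gamma=K\varepsilon$, where $K\ge8$ is an absolute constant chosen below. We may assume $k\gamma\le1/6$. Put
$$
U=\Phi^{-1}\circ\Psi,\qquad\ell(t)=u+(1-3k\gamma)t,\qquad t^*=\frac{u'-u+\gamma}{1-3k\gamma}\le u'-u+14k^2\gamma .
$$
It suffices to prove that $U(t^*)\ge u'=\ell(t^*)-\gamma$. Suppose that this fails.

Let $t_2\le t^*$ be the first $t\ge0$ with $U(t)\le\ell(t)-\gamma$. Let $t_1$ be the last $t\in[0,t_2]$ with $U(t)\ge\ell(t)$. Since $U$ is nondecreasing and right-continuous, both points exist, and
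$$
U(t_1)=\ell(t_1),\qquad U(t_2)=\ell(t_2)-\gamma,\qquad\ell-\gamma\le U\le\ell\ \text{ on }[t_1,t_2].\tag{13}
$$
Monotonicity also gives $t_2-t_1\ge\gamma\ge8\varepsilon$. On $[t_1,t_2]$, both $\ell$ and $\ell-\gamma$ lie in $[-2k,2k]$. So $\ln\varphi$ varies by at most $2k\gamma\le1/3$ between them. Set
$$
A=\int_{t_1}^{t_2}\varphi(\ell(t))\,dt,\qquad\varphi_2=\varphi(\ell(t_2)),\qquad\varphi^*=\max_{[t_1,t_2]}\varphi(\ell)\le\varphi_2+2kA .
$$

Apply Lemma 3 with $[a,b]=[t_1+2\varepsilon,t_2-2\varepsilon]$. By (13), its left side is at least $(1-2k\gamma)A-4\varepsilon\varphi^*$. For the right side, (13) gives
$$
\mathbb P(\mathcal W)\le\Psi(t_2)-\Psi(t_1)\le(1-3k\gamma)A-\gamma\varphi_2/2 .
$$
It also shows that, for $l=1,2$ and all $t>0$,
$$
\mathbb P\{t_1<X\le t_2,\ |X-t_l|<t\}\le2\varphi^*t .
$$
Now $\eta(X)^2\le\varepsilon+\sum_{l=1,2}9\varepsilon^2/(\varepsilon+|X-t_l|)^2$. Therefore
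$$
\mathbb E[\eta(X)^2\mathbf 1_{\mathcal W}]\le\varepsilon A+C\varphi^*\int_0^\infty\frac{\varepsilon^2t}{(\varepsilon+t)^3}\,dt\le\varepsilon A+C\varepsilon\varphi^* .
$$
Combining these estimates yields
$$
\gamma\,(kA+\varphi_2/2)\le C\varepsilon\,(kA+\varphi_2),
$$
where $C$ does not depend on $K$. This is a contradiction once $K>2C$. ∎

### 4.3 Proof of Theorem 2

Put $r=\frac12\operatorname{med}R\le\sqrt n$ and $k_0=1+z$. Let $C_0$ be a large absolute constant. If $r<C_0k_0$, then (2) gives
$$
\mathbb P\{R\ge(2C_0+4)k_0\}\le4e^{-8k_0^2}\le\varphi(k_0)\le1-\Phi(z),
$$
and the theorem follows. So assume $r\ge C_0k_0$. By (2),
$$
\mathbb P\{R\notin[r,3r]\}\le\beta_0:=4e^{-r^2/2}.\tag{14}
$$
Let $\chi=\min\{1,(2R/r-1)_+\}$. This function is $(2/r)$-Lipschitz. It equals $1$ where $R\ge r$ and vanishes where $R\le r/2$. Write $[t]_b$ for $t$ clipped to $[-b,b]$.

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\mu\in\mathbb R$ and $T=(F-\mu)/s$. If $1\le k\le r/C_1$, $|a|\le k$ and $-k\le u\le u'\le k$, then*
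$$
\mathbb P\{T\le a\}\ge\Phi(u)\quad\Longrightarrow\quad\mathbb P\{T\le a+u'-u+C_1k^2/r\}\ge\Phi(u').
$$

*Proof.* Put $X=\chi\,[T]_{5k}$ and $\alpha=k/r$. In (G), $X$ is locally Lipschitz and $\|\nabla X\|\le1+20\alpha$ almost everywhere. By (3), $X/(1+20\alpha)$ satisfies the conclusion of Theorem 3 with no error term.

In (P), consider a line in direction $i$ on which $\chi$ is not identically zero. On that line $R>r/4$, so (4) holds with $r/4$ in place of $r$. Let $\chi_0,s_0$ be the values of $\chi,s$ at one of its points. For every $q$, the map $t\mapsto[qe^{-t}]_{5k}$ is $5k$-Lipschitz. Hence, along the line,
$$
\big|X-\chi_0[(F-\mu)/s_0]_{5k}\big|\le5k\big(|\chi-\chi_0|+|\ln(s/s_0)|\big)\le30\alpha/\sqrt n .
$$
As $k\le\sqrt n$, this gives $\operatorname{osc}_iX\le C/r$. It also gives $\sqrt{\operatorname{Var}_iX}\le\sqrt{\mathbb E_iw_i}/s_0+30\alpha/\sqrt n$. Using $(q+q')^2\le(1+\alpha)(q^2+q'^2/\alpha)$, we get $\operatorname{Var}_iX\le\mathbb E_i\tilde w_i$, where
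$$
\tilde w_i=(1+\alpha)\Big(e^{8/r}\frac{w_i}{s^2}\mathbf 1\{R>r/4\}+\frac{900\alpha}n\Big),\qquad\sum_i\tilde w_i\le1+C\alpha .
$$
On all other lines $X=0$. So Theorem 3 applies to $X/(1+C\alpha)$, with $\varepsilon=C/r$ and with $2k$ in place of $k$.

In both models $X=[T]_{5k}$ outside an event of probability at most $\beta_0$. For $C_1$ large we have $\beta_0\le\varphi(2k)/r$. Moving a point of $[-k,k]$ by $1/r$ then changes $\Phi$ by at least $\beta_0$. The hypothesis therefore gives $\mathbb P\{X\le a\}\ge\Phi(u-1/r)$, and hence
$$
\mathbb P\{X\le a+u'-u+Ck^2/r\}\ge\Phi(u'+1/r)\ge\Phi(u')+\beta_0 .
$$
For $C_1$ large the threshold is below $5k$. We may thus replace $X$ by $T$ at a cost of $\beta_0$. ∎

*Completing the proof of Theorem 2.* Put $z'=z+1/r$. As above, $\Phi(z')\ge\Phi(z)+\beta_0$.

**The median.** Apply Lemma 4 with $\mu=\operatorname{med}F$, $a=u=0$, $u'=z'$ and $k=k_0$. It gives
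$$
\mathbb P\{T>z+Ck_0^2/r\}\le1-\Phi(z)-\beta_0 .
$$
By (14), $1/r\le3/R$ outside an event of probability at most $\beta_0$. This proves the first claim.

**The mean.** Let $\zeta=\chi\,[\ln(s/\operatorname{med}s)]_2$. Zero is a median of $\zeta$, and $\zeta$ is $(8/r)$-Lipschitz in both models. By (2),
$$
\mathbb E\zeta^2\le C/r^2,\qquad\mathbb P\{|\zeta|>1\}\le4e^{-r^2/128}.
$$
Set $u_0=-r/(8C_1)$ and $\beta=\Phi(u_0)+\beta_0+4e^{-r^2/128}$. For $C_0$ large, $4\beta\le e^{-r^2/C}$. Define
$$
\mu=\mathbb EF+2\sqrt{\beta\operatorname{Var}F},\qquad T=\frac{F-\mu}s,\qquad Q(u)=\inf\{t:\mathbb P\{T\le t\}\ge\Phi(u)\}.
$$
We claim that
$$
Q(z')\le a^*:=\mathbb E(z'-Z)_++Kk_0^2/r\tag{15}
$$
for a large absolute constant $K$. We take $C_0\ge\max\{K,16C_1\}$, so that $0\le a^*-z'\le2k_0$.

Suppose that (15) fails. For $u_0\le u\le z'$, put
$$
k=2|u|+4k_0,\qquad a=a^*-(z'-u)-C_1k^2/r .
$$
Then $k\le r/(2C_1)$ and $|a|\le|u|+2k_0+k/2=k$. The contrapositive of Lemma 4, with $u'=z'$, gives $Q(u)>a$. Since $Q$ is nondecreasing, we conclude that for all $u\ge u_0$,
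$$
Q(u)\ge q(u):=a^*-(z'-u)_+-32C_1(u^2+k_0^2)/r .
$$
We have $\mathbb Eq(Z)\ge(K-64C_1)k_0^2/r$ and $\mathbb Eq(Z)^2\le Ck_0^2$, where $C$ does not depend on $K$.

Enlarge the probability space so that $T=Q(Z)$ almost surely. The event
$$
\mathcal A=\{Z\ge u_0,\ R\ge r,\ |\zeta|\le1\}
$$
has probability at least $1-\beta\ge1/2$. On it, $s=e^\zeta\operatorname{med}s$. Also $\mathbb E(1-e^\zeta\mathbf 1_{\mathcal A})^2\le C/r^2$. The Cauchy–Schwarz inequality gives
$$
\frac{\mathbb E[(F-\mu)\mathbf 1_{\mathcal A}]}{\operatorname{med}s}\ge\mathbb E[q(Z)e^\zeta\mathbf 1_{\mathcal A}]\ge\frac{(K-64C_1)k_0^2-Ck_0}r>0
$$
for $K$ large. On the other hand,
$$
\mathbb E[(F-\mu)\mathbf 1_{\mathcal A}]=-\mathbb E[(F-\mathbb EF)\mathbf 1_{\mathcal A^c}]-2\sqrt{\beta\operatorname{Var}F}\;\mathbb P(\mathcal A)\le0 .
$$
This contradiction proves (15).

Since $a^*\le\bar z+(K+1)k_0^2/r$, we obtain
$$
\mathbb P\Big\{F-\mathbb EF>\Big(\bar z+\frac{Ck_0^2}r\Big)s+\sqrt{\operatorname{Var}F}\,e^{-r^2/C}\Big\}\le1-\Phi(z)-\beta_0 .
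$$
Using (14) to replace $r$ by $R/3$ proves the second claim. ∎

## References

- R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.
- N. Alpay and P. Ivanisvili. Sharp lower bounds for dyadic square functions of indicator functions of sets. arXiv:2502.16045, 2025.
- M. Austern and L. Mackey. Efficient concentration with Gaussian approximation. arXiv:2208.09922, 2022.
- F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.*, 2000.
- S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 1997.
- S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
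- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. Derumigny, L. Girard and Y. Guyonvarch. Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776, 2025.
- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
- A. Ehrhard. Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Ann. Sci. École Norm. Sup.*, 1984.
- I. Kuzborskij and Y. Abbasi Yadkori. Pointwise confidence estimation in the non-linear ℓ²-regularized least squares. arXiv:2506.07088, 2025.
- A. Maurer. A Bernstein-type inequality for functions of bounded interaction. *Bernoulli*, 2019.
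- A. Maurer and M. Pontil. Empirical bounds for functions with weak interactions. *COLT*, 2018. arXiv:1803.03934.
- C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, 1998.
- K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
- Q.-M. Shao and W.-X. Zhou. Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 2016.
- V. Spokoiny. Parametric estimation. Finite sample theory. *Ann. Statist.*, 2012.
- V. Sudakov and B. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI*, 1974.
- H. White. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica*, 1980.

## A Additional related work

***Concentration with a random variance proxy.*** Bobkov and Götze (1999) and Adamczak and Wolff (2015) control non-Lipschitz functions through moments of the gradient or global bounds on higher derivatives. Maurer (2019) proves a Bernstein inequality under a global bound on interactions. These results involve population quantities and do not give the normal quantile. The inequality of Efron and Stein (1981) says that the jackknife overestimates the variance on average. Theorems 2 and 3 are analogous statements for quantiles.

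***Finite-sample normal approximation.*** Austern and Mackey (2022) construct valid intervals of asymptotically optimal width for sample means. Derumigny et al. (2025) do so for means and linear regression. Their constants are explicit. Shao and Zhou (2016) treat Studentized statistics that equal a sum of independent terms plus a small remainder. Maurer and Pontil (2018) also give a Wasserstein approximation under their global assumptions. Spokoiny (2012) expands an estimator around a population optimum, under assumptions on the population problem. Theorem 2 requires no expansion of this kind.

***Sources of the techniques.*** Alpay and Ivanisvili (2025) study isoperimetric lower bounds for dyadic square functions. The squared partition of unity in Lemma 3 is borrowed from IMS localization in spectral theory. The stability radius follows the ideas of smooth sensitivity and distance to instability in differential privacy (Nissim et al., 2007; Dwork and Lei, 2009).

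## B Details from Sections 1 and 3

### B.1 The last term of (1)

In model (G), take $p=1$, $f(x_i;\theta)=\theta$, $f(x;\theta)=\theta^2$ and $\mathbb EY_i=0$. The objective is strongly convex. With $b=(1+\lambda)^{-2}$ and $Z=\sqrt n\,\bar Y$,
$$
F-\mathbb EF=b(Z^2-1)/n,\qquad W^2=4b^2Z^2/n .
$$
So $W^2$ is sub-gamma with $v,c=\mathcal O(1/n)$. Multiplying (1) by $n/b$ and letting $n\to\infty$ would give
$$
\mathbb P\{|Z^2-1|>\pi\sqrt{2\ln(2/\delta)}\}\le\delta .
$$
This fails for small $\delta$, because the $(1-\delta)$-quantile of $Z^2$ grows like $2\ln(1/\delta)$. The discrepancy comes from Lemma 4 of Kuzborskij and Abbasi Yadkori (2025). There the sub-gamma bound is applied at the Chernoff parameter $\gamma$, whereas the preceding exponential moment has parameter $\pi^2\gamma^2/8$.

### B.2 Proof of Proposition 1

By the implicit function theorem, $F$ is continuously differentiable and $\|\nabla F\|^2=W^2/n$. We use the Gaussian Pólya–Szegő inequality (Ehrhard, 1984). It provides a nondecreasing, locally absolutely continuous $h$ such that $h(Z)$ has the law of $F$ and
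$$
\mathbb E\Upsilon(h'(Z))\le\mathbb E\Upsilon(\|\nabla F\|)
$$
for every nondecreasing convex $\Upsilon:[0,\infty)\to[0,\infty)$.

Let $\nu$ be the probability measure with density $\Phi(u)\mathbf 1\{u<z\}/\bar z$. Then
$$
h(z)-\mathbb EF\le\int_{-\infty}^zh'\Phi\le\bar z\Big(\int h'^2\,d\nu\Big)^{1/2}.
$$
The function $\Phi/\varphi$ is increasing. So are $\varphi(z)/(1-\Phi(z))$ and $\bar z/\Phi(z)$, and both equal $\sqrt{2/\pi}$ at $z=0$. The density of $\nu$ with respect to the normal law is therefore at most
$$
\frac{\Phi(z)}{\varphi(z)\,\bar z}\le\frac\pi\delta=e^t .
$$
Jensen's inequality and the choice $\Upsilon(q)=e^{\gamma nq^2}$ give
$$
\gamma\Big(n\int h'^2d\nu-\mathbb EW^2\Big)\le t+\frac{\gamma^2v^2}{2(1-c\gamma)} .
$$
Optimizing over $\gamma$ yields $n\int h'^2d\nu\le\mathbb EW^2+v\sqrt{2t}+ct$. Since $\mathbb P\{F>h(z)\}\le\delta/2$, this proves the upper bound. The same argument applies to $-F$. ∎

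### B.3 Sufficient conditions for (ii)

The construction of $\theta(y)$ in Lemma 1 used only (i) and stationarity at $Y$. It showed that, for $y\in\mathcal U$, the only stationary point in $\mathcal E$ is interior to $\mathcal E$.

In the first case of Section 3.1, the set $\{y\in\mathcal U\cap\mathcal Y:\hat\theta(y)\in\mathcal E\}$ is therefore both open and closed in the convex set $\mathcal U\cap\mathcal Y$. It contains $Y$, so it is the whole set.

In the second case, (5) gives $L_\lambda(\theta;y)>L_\lambda(\hat\theta(Y);y)$ for all $y\in\mathcal U$ and $\theta\notin\mathcal E$. Every global minimizer of $L_\lambda(\cdot\,;y)$ thus lies in $\mathcal E$, and it is stationary. ∎
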